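\documentclass{amsart}

\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\rankpsd}[1]{\textup{rank}_{\textup{psd}}^{#1}\,}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Algebraic irrationals can reduce psd rank exponentially]{Every real algebraic irrational can reduce positive semidefinite rank exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}

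\begin{document}

\begin{abstract}
The positive semidefinite (psd) rank of a rational matrix can depend on the field in which the entries of the factors lie. We show that the dependence can be exponential for matrices that come from 0/1 optimization and have small integer entries. For each real algebraic irrational $\alpha$ we construct explicit nonnegative integer matrices $M_N$ with $2^N$ rows, $2^{O(N)}$ columns and entries $O(N^4)$. The psd rank of $M_N$ is at most $N^2$ over every subfield of $\RR$ that contains $\alpha$, and it is $2^{\Omega(N)}$ over every subfield that does not, in particular over $\QQ$. The implied constants depend on $\alpha$. The lower bound comes from an exact algebraic substitute for differentiation on the Boolean cube.
\end{abstract}

\maketitle

The \emph{positive semidefinite (psd) rank} measures the size of semidefinite formulations of optimization problems \cite{GPT13,FMP12}. Whether it changes when the factors are required to be rational was asked in \cite[Problem 1]{BLKT13}. Fawzi, Gouveia and Robinson \cite{FGR16} showed that it does, with a matrix of psd rank four that has no rational factorization of size four. The corresponding question of Cohen and Rothblum \cite{CR93} on nonnegative rank was later settled in the same direction \cite{CKM17,Shi17}. These examples do not say whether irrational numbers matter for complexity, that is, whether a 0/1 problem with a semidefinite formulation of polynomial size always has one of polynomial size whose feasible points and certificates are rational. We show that the answer is no. For every real algebraic irrational $\alpha$, for instance $\sqrt2$, there is a family of quartic minimization problems on $\{0,1\}^N$ with small integer coefficients whose slack matrix has
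\[
\text{psd rank over }K\quad
\begin{cases}
\ \le N^2 & \text{if }\alpha\in K,\\
\ \ge 2^{cN} & \text{if }\alpha\notin K,
\end{cases}
\]
for all fields $K\subseteq\RR$ and all large $N$, where $c=c(\alpha)>0$ (Theorem~\ref{thm:main}). The slack matrix has $2^N$ rows, so the lower bound is optimal apart from the value of $c$. We know of no published example with a superpolynomial gap. We also obtain integer matrices of real psd rank at most $N^2$ for which every factorization of subexponential size generates a field of degree at least $2^N$ (Corollary~\ref{cor:degree}).

Strong lower bounds on psd rank were first proved for explicit polytopes by Lee, Raghavendra and Steurer \cite{LRS15}; see \cite{KL26,PP26} for recent improvements. Those arguments are analytic. They bound the real psd rank, which in our examples is small, so a different method is needed. We start from two ideas of Scheiderer. A rational form can be a sum of squares over $\RR$ and not over $\QQ$ \cite{Sch16}, and a semidefinite representation can be ruled out by taking lowest-order terms in a local sum of squares identity \cite{Sch18} (see \cite{Faw21} for an application to biquadratic forms). A function on a finite set has no lowest-order term, and most of our work goes into finding a replacement.

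We use the following version of psd rank. Note that the field restricts both families of factors.

\begin{definition}
Let $K$ be a subfield of $\RR$ and $M$ a nonnegative matrix over $K$. A \emph{psd factorization of $M$ over $K$} of size $r$ consists of symmetric psd matrices $A_x,B_y\in K^{r\times r}$, one for each row $x$ and each column $y$, with $M_{xy}=\operatorname{tr}(A_xB_y)$. The least such $r$ is denoted $\rankpsd{K}M$.
\end{definition}

Factorizations will enter the lower bound only through the next lemma. Over $\RR$ it is standard (see \cite{LRS15}). Over a smaller field we must keep weights, because square roots may be unavailable.

\begin{lemma}\label{lem:space}
If $\rankpsd{K}M\le r$, then there is a $K$-space $W$ of $K$-valued functions on the rows of $M$, with $\dim W\le r^2+r$, such that every column of $M$ has the form $\sum_j a_jg_j^2$ with $a_j,g_j\in W$ and each $a_j$ positive everywhere.
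\end{lemma}

\begin{proof}
Diagonalizing quadratic forms over $K$, write $A_x=\sum_{l=1}^r a_l(x)p_l(x)p_l(x)^T$ with $0<a_l(x)\in K$ and $p_l(x)\in K^r$, possibly zero. Let $W$ be spanned by the $a_l$ and the coordinates of the $p_l$. If $B_y=\sum_j b_jq_jq_j^T$ is written in the same way, then column $y$ equals $\sum_{l,j}(b_ja_l)(q_j^Tp_l)^2$.
\end{proof}

Our matrices are built from \emph{biquadratic forms}. These are polynomials $f(\tau,\tau')$ that are homogeneous of degree two in each of two groups $\tau,\tau'$ of $k$ variables. For a nonnegative biquadratic form $f$, let $M_N(f)$ have rows indexed by $x\in\{0,1\}^N$, columns indexed by pairs $Y,Y'\in\{0,\pm1\}^{k\times N}$, and entries
\[
M_N(f)_{x,(Y,Y')}=f(Yx,\,Y'x).
\]
Each column is a quartic function of $x$ with minimum zero. Thus $M_N(f)$ is the slack matrix, in the sense of \cite{BPZ19}, of the problem of minimizing these functions over the cube. In a psd factorization the $A_x$ serve as feasible points of one semidefinite program, and the $B_y$ as dual certificates.

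We call $f$ a \emph{weighted sum of squares over $K$} if $f=\sum_j c_jb_j^2$ with $0<c_j\in K$ and bilinear forms $b_j$ over $K$. Equivalently, $f=(\tau\otimes\tau')^T\Gamma(\tau\otimes\tau')$ for a psd matrix $\Gamma$ over $K$, called a psd \emph{Gram matrix} of $f$. We will see that this property decides whether $\rankpsd{K}M_N(f)$ is polynomial or exponential.

The results that we take from the literature are collected here. The \emph{degree} of a function on a Boolean cube is the degree of the multilinear polynomial representing it.

\begin{proposition}\label{prop:quotes}
\quad
\begin{enumerate}
\item \cite{Got66} For $j\le e$, the multilinear monomials of degree $j$ are linearly independent over $\RR$ as functions on the points of $\{0,1\}^{2e}$ with exactly $e$ ones.
\item \cite{MP69} Split the coordinates of a cube into groups. The average of a function $p$ over the points with $j_1$ ones in the first group, $j_2$ in the second, and so on, is a polynomial in $(j_1,j_2,\dots)$ of total degree at most $\deg p$.
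\item \cite{GPT13} If a polytope has a psd lift of size $r$, meaning that it is a linear image of an affine slice of the cone of $r\times r$ psd matrices, then its slack matrix has real psd rank at most $r$.
\end{enumerate}
\end{proposition}

The analysis starts with functions of low degree, for which division by a linear form makes sense even on its zero set. Until the end of the proof of Theorem~\ref{thm:dichotomy}, the field $K\subseteq\RR$ is fixed, and all functions and linear spaces are over $K$.

On a cube $\{0,1\}^J$ let $\cP_j$ be the space of functions of degree at most $j$, and put
\[
\chi(u)=(-1)^{\sum_i u_i},\qquad \langle p,p'\rangle=\sum_u\chi(u)p(u)p'(u).
\]
This pairing is nondegenerate, and $\langle 1,p\rangle=0$ when $\deg p<|J|$. Comparing dimensions gives
\begin{equation}\label{eq:perp}
\cP_j^\perp=\cP_{|J|-j-1}.
\end{equation}

\begin{lemma}\label{lem:cube}
Let $|J|=2e\ge2$ and $s=\sum_{i\in J}\varepsilon_iu_i$, where $e$ of the signs $\varepsilon_i$ are $1$ and the others are $-1$. Let $Z\subseteq\{0,1\}^J$ be the zero set of $s$.
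\begin{enumerate}
\item If $\deg p<e$ and $sp=0$, then $p=0$.
\item If $p\in\cP_e$ vanishes on $Z$, then there is a unique function $p/s\in\cP_{e-1}$ with $s\cdot(p/s)=p$. If $p\ne0$, then $\deg(p/s)<\deg p$.
\item For each $w\in Z$ there is a function $\theta_w$ with $\langle\theta_w,p\rangle=(p/s)(w)$ for all $p$ as in \textup{(2)}. For each $i\in J$, the function $(u_i-w_i)\theta_w$ agrees outside $Z$ with a member of $\cP_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1) and (2), replace $u_i$ by $1-u_i$ whenever $\varepsilon_i=-1$, so that $s=\sum_iu_i-e$. In (1), $p$ vanishes at all points with fewer than $e$ ones. A smallest monomial of $p$ would give such a point where $p\neq 0$, so $p=0$. For (2), let $j\le e$. By Proposition~\ref{prop:quotes}(1), the members of $\cP_j$ that vanish on $Z$ form a space of dimension at most $\dim\cP_{j-1}$. This space contains $s\cP_{j-1}$, so by (1) the two are equal.

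In (3), $\theta_w$ exists because the pairing is nondegenerate. Let $\mathcal I$ be the space of functions vanishing on $Z$. For $p\in\cP_{e-1}\cap\mathcal I$, the quotient of $(u_i-w_i)p$ by $s$ is $(u_i-w_i)(p/s)$, which vanishes at $w$. Hence
\[
(u_i-w_i)\theta_w\in(\cP_{e-1}\cap\mathcal I)^\perp=\cP_e+\mathcal I^\perp ,
\]
and $\mathcal I^\perp$ consists of the functions supported on $Z$.
\end{proof}

The functions in Lemma~\ref{lem:space} may have any degree; we know only that they lie in a small space. To exploit this, we restrict to a submatrix of the kind used in \cite{She11,LRS15}. Consider a grid $G=\prod_{i\in I}G_i$, and let $q=|I|$. A \emph{coloring} is a family of maps $y_i\colon G_i\to\{0,1\}$. It assigns to each $T\in G$ a \emph{pattern} $u(T)\in\{0,1\}^I$, given by $u_i(T)=y_i(T_i)$. Functions of patterns thereby become functions on $G$. For $J\subseteq I$ we identify $\{0,1\}^J$ with the patterns that are zero outside $J$, and we put
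\[
\Omega_J=\{T\in G: u(T)\in\{0,1\}^J\}.
\]

The next lemma says that members of a small space can be glued together inside a space that is not much larger. It is essential that the larger space is fixed before the coloring is complete. The counting is a product version of the sampling argument of Karger, Klein and Tarjan \cite{KKT95}.

\begin{lemma}\label{lem:glue}
Suppose that $2\ell<|G_i|\le5\ell$ for all $i$, and let $V$ be a space of functions on $G$. One can color $2\ell$ elements of each $G_i$ and choose a space $V^+\supseteq V$ with $\dim V^+\le10^q\dim V$ so that the following holds for every completion of the coloring, every $J\subseteq I$ and every $w\in\{0,1\}^J$.

If a function $\varphi$ on $G$ agrees, for each $i\in J$, with some member of $V$ on $\Omega_J\cap\{u_i\ne w_i\}$, then $\varphi$ agrees with a member of $V^+$ on $\Omega_J\cap\{u\ne w\}$.
\end{lemma}

\begin{proof}
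First choose independent uniformly random $\ell$-subsets $E_i\subseteq G_i$. For $S\subseteq I$ and $a\in\prod_{i\in S}(G_i\setminus E_i)$, define a box and one of its fibers by
\[
E[a]=\prod_{i\in S}(E_i\cup\{a_i\})\times\prod_{i\notin S}E_i,\qquad F_a=\{T\in E[a]:T_S=a\}.
\]
View points of $G$ as linear functionals on $V$. Let $H_a$ be a smallest subset of $F_a$ which, together with $E[a]\setminus F_a$, spans $E[a]$. Let $H$ be the union of the $H_a$ over all $S$ and $a$. The set $E[a]\setminus F_a$ is the union of the boxes obtained by deleting one coordinate of $a$. By induction on $|S|$, therefore, $H\cap E[a]$ spans $E[a]$. Every $T\in G$ lies in the box $E[T]=\prod_i(E_i\cup\{T_i\})$, which is one of the $E[a]$. So there are functions $L_{T'}$ on $G$, for $T'\in H$, such that
\begin{equation}\label{eq:interp}
g=\sum_{T'\in H}g(T')L_{T'}\ \text{ for all }g\in V,\qquad L_{T'}(T)=0\ \text{ unless }T'\in E[T].
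\end{equation}

We bound the expected size of $H$. The number $|H_a|$ is the dimension of the space of functions in $V|_{E[a]}$ that are supported on $F_a$. Fix $S$ and, after the $E_i$, choose $a$ uniformly at random. Conditioned on the box $E[a]$, the set $F_a$ is uniformly distributed among $(\ell+1)^{|S|}$ disjoint fibers. Spaces of functions with disjoint supports are independent, so the mean of $|H_a|$ is at most $\dim V/(\ell+1)^{|S|}$. There are at most $(4\ell)^{|S|}$ choices of $a$. Hence the mean of $|H|$ is at most $\sum_S4^{|S|}\dim V=5^q\dim V$.

Now choose, independently for each $i$, a uniformly random pair of disjoint $\ell$-subsets $E_i^0,E_i^1\subseteq G_i$. For every $c\in\{0,1\}^I$, apply the construction above to the sets $E_i^{c_i}$, obtaining $H^c$ and functions $L^c_{T'}$. Fix a choice with $\sum_c|H^c|\le10^q\dim V$. Give $E_i^0$ color $0$ and $E_i^1$ color $1$, and let $V^+$ be the span of all the $L^c_{T'}$. It contains $V$ by \eqref{eq:interp}.

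Given $J$, $w$ and $\varphi$, take $c_i=1-w_i$ for $i\in J$ and $c_i=0$ otherwise. If $T\in\Omega_J\cap\{u_i\ne w_i\}$ with $i\in J$, then the whole box $E^c[T]$ lies in the same set, so $\varphi$ agrees on this box with a member of $V$. By \eqref{eq:interp}, the function $\sum_{T'\in H^c}\varphi(T')L^c_{T'}\in V^+$ takes the value $\varphi(T)$ at $T$.
\end{proof}

We can now construct the replacement for lowest-order terms. The form $Dg$ below behaves like the derivative of $g$ with respect to $Yx$ at the point $x_0$.

\begin{proposition}\label{prop:derivative}
For every $k\ge1$ there is an integer $C=C(k)$, independent of $K$, with the following property. Let $d\ge1$ and $N\ge Cd$ be integers, and let $W$ be a space of functions on $\{0,1\}^N$ with $\dim W\le2^d$. Then there are $Y\in\{0,\pm1\}^{k\times N}$, a point $x_0\in\{0,1\}^N$, and a linear map $D$ from
\[
W_0=\{g\in W: g(x)=0\text{ whenever }Yx=0\}
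\]
to the linear forms on $K^k$, such that the following holds. If $Q\in K[\tau_1,\dots,\tau_k]$ has degree at most two and
\[
Q(Yx)=\sum_j a_j(x)g_j(x)g_j'(x)\quad\text{for all }x,\qquad\text{with } a_j\in W,\ \ g_j,g_j'\in W_0,
\]
then $Q=\sum_j a_j(x_0)\,(Dg_j)(Dg_j')$. In particular, $Q$ has no constant or linear term.
\end{proposition}

\begin{proof}
\emph{Step 1: restriction to a grid.}
Let $\cV\subseteq\{0,1\}^k$ consist of the unit vectors $\mathbf e_a$ and the sums $\mathbf e_a+\mathbf e_b$ with $a<b$. For each $v\in\cV$ take a block $I_v$ of $4d$ indices, half with sign $\varepsilon_i=1$ and half with sign $\varepsilon_i=-1$. Fix a subset $J_v\subseteq I_v$ with $d$ indices of each sign. Let $I$ be the disjoint union of the blocks, so $q=4d|\cV|$. Fix $m=5\ell>81\cdot4000^{4|\cV|}$, and put $G=[m]^I$ and $C=4m|\cV|$.

Since $N\ge qm$, we can label $qm$ coordinates of $\{0,1\}^N$ by $I\times[m]$. We identify $T\in G$ with the indicator vector of $\{(i,T_i):i\in I\}$. Given a coloring, let column $(i,c)$ of $Y$ be $\varepsilon_iy_i(c)v$ for $i\in I_v$, and let the unlabeled columns be zero. On $G$ we then have
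\begin{equation}\label{eq:t}
Yx=t(u),\qquad\text{where}\quad t(u)=\sum_{v\in\cV}\Big(\sum_{i\in I_v}\varepsilon_iu_i\Big)v.
\end{equation}
We restrict $W$ to $G$ and adjoin the constants. After this, $1\in W$ and $\dim W\le3^d$.

\smallskip
\emph{Step 2: choice of the coloring.}
Let $\cR_j$ be the span of the functions on $G$ that depend on at most $j$ coordinates. Then $\dim\cR_j\le2^qm^j$, and $p(u)\in\cR_j$ for every coloring and every $p$ of degree at most $j$. A product of spaces will mean the span of the pointwise products.

Apply Lemma~\ref{lem:glue} to $\cR_{2d}W$, and call the resulting space $U$. The uncolored elements form a grid $G'$ with sides $3\ell$. Apply the lemma on $G'$ to $\cR_dW$, and call the resulting space $U'$. The elements that are still uncolored form a grid $G''$ with sides $\ell$. On $G''$ consider
\[
\cA_1=W^3,\qquad\cA_2=W^2U',\qquad\cA_4=WU'U.
\]
We have $\dim U\le20^qm^{2d}3^d$ and $\dim U'\le20^qm^d3^d$, so $\dim\cA_j\le400^qm^{(j-1)d}27^d$ for $j=1,2,4$. By the choice of $m$,
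\[
\dim\sum_{j\in\{1,2,4\}}\cR_{q-jd}\,\cA_j\ \le\ 3\cdot800^q\,m^{q-d}\,27^d\ <\ (m/5)^q=|G''|.
\]
(This comparison plays the part of the rank method of \cite{Raz90,PR18}.) Hence there is a nonzero function $\rho$ on $G''$ with $\sum_T\rho(T)h(T)=0$ for all $h$ in this sum of spaces. Scale $\rho$ so that $\rho(T^0)=1$ for some $T^0\in G''$. Complete the coloring by giving each $T^0_i$ color $0$ and all other uncolored elements color $1$. This fixes $Y$, and we take $x_0=T^0$. It is the only point of $G''$ with pattern $0$.

For a function $h$ on $G''$, define a function $\lambda(h)$ on $\{0,1\}^I$ by
\[
\lambda(h)(w)=\chi(w)\sum_{T\in G'',\ u(T)=w}\rho(T)h(T).
\]
Then $\langle p,\lambda(h)\rangle=\sum_T\rho(T)p(u(T))h(T)$. Using \eqref{eq:perp} for the last assertion, we obtain
\begin{equation}\label{eq:lambda}
\lambda(p(u)h)=p\,\lambda(h),\qquad\lambda(h)(0)=h(x_0),\qquad\deg\lambda(h)<jd\ \text{ for }h\in\cA_j .
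\end{equation}
Write $\lambda_J(h)$ for the restriction of $\lambda(h)$ to $\{0,1\}^J$. It depends only on the values of $h$ on $G''\cap\Omega_J$. Restriction does not increase degrees.

\smallskip
\emph{Step 3: division.}
Fix $v\in\cV$, and let $(J,e,V^+)$ be either $(I_v,2d,U)$ or $(J_v,d,U')$. Take $s$ and $Z$ as in Lemma~\ref{lem:cube}. By \eqref{eq:t}, $Yx=sv$ on $\Omega_J$. We claim that for each $g\in W_0$ there is a function $g^J$ on $G''\cap\Omega_J$ with $sg^J=g$ such that, for every function $h$ on $G''\cap\Omega_J$,
\begin{equation}\label{eq:div}
\left.\begin{array}{l}
\deg\lambda_J(hg)\le e,\\[2pt]
\deg\lambda_J(h\nu)<2e\ \text{ for all }\nu\in V^+
\end{array}\right\}
\quad\Longrightarrow\quad
\lambda_J(hg^J)=\lambda_J(hg)/s.
\end{equation}

Let $w\in Z$. The function $g$ vanishes at all points with pattern in $Z$, and $u_i-w_i$ is a nonzero constant on $\{u_i\ne w_i\}$. So Lemma~\ref{lem:cube}(3) shows that $\theta_w(u)g$ agrees on $\Omega_J\cap\{u_i\ne w_i\}$ with a member of $\cR_eW$, for each $i\in J$. Lemma~\ref{lem:glue} gives $\nu_w\in V^+$ with
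\[
\nu_w=\theta_w(u)g\quad\text{on }G''\cap\Omega_J\cap\{u\ne w\}.
\]
Define $g^J$ to be the ordinary quotient of $g$ by $s$ where $s\ne0$, and to be $-\chi(w)\nu_w$ at the points with pattern $w\in Z$. Then $sg^J=g$.

Suppose $h$ satisfies the hypotheses of \eqref{eq:div}, and put $p=\lambda_J(hg)$. It vanishes on $Z$, so $p/s$ is defined, and the conclusion is clear outside $Z$. For $w\in Z$, the function $\lambda_J(h\nu_w)$ agrees with $\theta_wp$ away from $w$, and $p(w)=0$. Its degree is less than $|J|$, so
\[
0=\langle1,\lambda_J(h\nu_w)\rangle=\chi(w)\lambda_J(h\nu_w)(w)+\langle\theta_w,p\rangle=-\lambda_J(hg^J)(w)+(p/s)(w).
\]
This proves the claim.

\smallskip
\emph{Step 4: the product rule in direction $v$.}
For $g\in W_0$ define
\[
D_vg=\big(\lambda_{I_v}(g)/s\big)(0).
\]
This is linear in $g$. Write $\hat g=g^{I_v}$ and $\tilde g=g^{J_v}$. By \eqref{eq:lambda}, we may take $h=1$ in \eqref{eq:div} for both choices of $J$. The function $\lambda_{I_v}(g)/s$ has degree less than $d$, so it restricts to $\lambda_{J_v}(g)/s$ by uniqueness. Evaluating at $0$ gives
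\begin{equation}\label{eq:value}
\hat g(x_0)=\tilde g(x_0)=D_vg.
\end{equation}

We now divide twice, first on $I_v$ and then on $J_v$. For $h\in WU'$ we have $hg\in\cA_2$ and $hU\subseteq\cA_4$, so \eqref{eq:div} applies with $J=I_v$. If moreover $h\in W^2\subseteq WU'$, then $hg\in\cA_1$. Thus
\begin{equation}\label{eq:once}
\deg\lambda_{I_v}(h\hat g)<2d\ \text{ for }h\in WU',\qquad\deg\lambda_{I_v}(h\hat g)<d\ \text{ for }h\in W^2.
\end{equation}
Let $a\in W$ and $g'\in W_0$. By \eqref{eq:once}, the hypotheses of \eqref{eq:div} hold for $J=J_v$, with $g'$ in place of $g$ and with $h=a\hat g$. Therefore
\begin{equation}\label{eq:twice}
\deg\lambda_{J_v}(a\hat g\tilde g')<d.
\end{equation}

Take an identity as in the statement, and write $Q(sv)=c_0+c_1s+c_2s^2$. Evaluating the identity at $x_0$ gives $c_0=0$. Applying $\lambda_{I_v}$ to it then gives
\[
s\Big(\sum_j\lambda_{I_v}(a_j\hat g_jg_j')-(c_1+c_2s)\lambda_{I_v}(1)\Big)=0.
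\]
The bracket has degree at most $d<2d$ by \eqref{eq:lambda} and \eqref{eq:once}, so it is zero by Lemma~\ref{lem:cube}(1). Its value at $0$ is $-c_1$, because $g_j'(x_0)=0$. Hence $c_1=0$. Restricting the bracket to $\{0,1\}^{J_v}$, we get
\[
s\Big(\sum_j\lambda_{J_v}(a_j\hat g_j\tilde g_j')-c_2\lambda_{J_v}(1)\Big)=0.
\]
This bracket has degree less than $d$ by \eqref{eq:twice}, so it is zero as well. Evaluating it at $0$ and using \eqref{eq:value} yields
\begin{equation}\label{eq:product}
c_2=\sum_ja_j(x_0)\,(D_vg_j)(D_vg_j').
\end{equation}

\smallskip
\emph{Step 5: linearity in the direction.}
Let $g\in W_0$ and $1\le a<b\le k$. Let $\pi(j_1,j_2,j_3)$ be the average of $\lambda(g)$ over the patterns with $j_1$ ones among the positive indices of $I_{\mathbf e_a}$, $j_2$ ones among the positive indices of $I_{\mathbf e_b}$, $j_3$ ones among the negative indices of $I_{\mathbf e_a+\mathbf e_b}$, and no other ones. By Proposition~\ref{prop:quotes}(2), $\pi$ is a polynomial of degree less than $d$. Since $\lambda(g)$ vanishes wherever $t(u)=0$, we have $\pi(j,j,j)=0$ for $j=0,\dots,2d$, and hence identically. So the three partial derivatives of $\pi$ at the origin sum to zero.

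On the other hand, $\pi(j,0,0)$ is $j$ times the corresponding average of $\lambda_{I_{\mathbf e_a}}(g)/s$. That average is a polynomial in $j$ of degree less than $d$ with constant term $D_{\mathbf e_a}g$. So the first partial derivative is $D_{\mathbf e_a}g$. In the same way the other two are $D_{\mathbf e_b}g$ and $-D_{\mathbf e_a+\mathbf e_b}g$. It follows that the linear form
\[
Dg=\sum_a(D_{\mathbf e_a}g)\,\tau_a
\]
takes the value $D_vg$ at every $v\in\cV$.

By Step 4, $Q$ has no constant term, and its linear part vanishes on $\cV$. So $Q$ is a quadratic form. By \eqref{eq:product}, it agrees on $\cV$ with $\sum_ja_j(x_0)(Dg_j)(Dg_j')$. A quadratic form is determined by its values on $\cV$, and the proof is complete.
\end{proof}

Differentiating once in each group of variables gives a dichotomy for our matrices.

\begin{theorem}\label{thm:dichotomy}
For every $k$ there are $c>0$ and $N_0$ such that the following holds for every field $K\subseteq\RR$ and every nonnegative biquadratic form $f$ over $K$ in $k+k$ variables.
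\begin{enumerate}
\item If $f$ is a weighted sum of squares over $K$, then $\rankpsd{K}M_N(f)\le N^2$ for all $N$.
\item Otherwise, $\rankpsd{K}M_N(f)\ge2^{cN}$ for all $N\ge N_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), let $\Gamma$ be a psd Gram matrix of $f$ over $K$, and use the factors
\begin{equation}\label{eq:factors}
A_x=(x\otimes x)(x\otimes x)^T,\qquad B_{(Y,Y')}=(Y\otimes Y')^T\,\Gamma\,(Y\otimes Y').
\end{equation}

For (2), let $r=\rankpsd{K}M_N(f)$ and $d=\lfloor N/(C^2+2C)\rfloor\ge1$, where $C=C(k)$. It suffices to show that if $(k+1)(r^2+r)\le2^d$, then $f$ is a weighted sum of squares over $K$. Put $N_2=Cd$ and $N_1=N-N_2\ge C(d+N_2)$. Write the rows as $(x,x')\in\{0,1\}^{N_1}\times\{0,1\}^{N_2}$, and take $W$ from Lemma~\ref{lem:space}.

The functions $g(\cdot,x')$, for $g\in W$ and all $x'$, span a space of dimension at most $2^{d+N_2}$. Apply Proposition~\ref{prop:derivative} to it, obtaining $Y$, $x_0$ and $D$. For $g\in W$ that vanishes whenever $Yx=0$, and for $\tau\in K^k$, define
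\[
g^\tau(x')=\big(Dg(\cdot,x')\big)(\tau).
\]
This is bilinear in $g$ and $\tau$. So the functions $g^\tau$, together with the functions $a(x_0,\cdot)$ for $a\in W$, span a space of dimension at most $(k+1)\dim W\le2^d$. Apply Proposition~\ref{prop:derivative} to this space, obtaining $Y'$, $x_0'$ and $D'$.

After padding $Y$ and $Y'$ with zeros, $f(Yx,Y'x')$ is a column of $M_N(f)$. It therefore equals $\sum_ja_jg_j^2$ with $a_j,g_j\in W$ and $a_j>0$. The column vanishes whenever $Yx=0$ or $Y'x'=0$, and so does every $g_j$. For each fixed $x'$, the first application of the proposition gives
\[
f(\tau,Y'x')=\sum_ja_j(x_0,x')\,g_j^\tau(x')^2.
\]
If $Y'x'=0$, then $g_j(\cdot,x')=0$ and hence $g_j^\tau(x')=0$. For each fixed $\tau\in K^k$, the second application therefore gives
\[
f(\tau,\tau')=\sum_ja_j(x_0,x_0')\,\big((D'g_j^\tau)(\tau')\big)^2.
\]
The weights are positive elements of $K$, and each $(D'g_j^\tau)(\tau')$ is a bilinear form over $K$.
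\end{proof}

It remains to find forms whose Gram matrices need a prescribed number. We do this by encoding a linear matrix inequality in the inner products of a family of vectors. For a different encoding of semidefinite systems by Gram vectors, see \cite{BCN26}.

\begin{lemma}\label{lem:encode}
Let $F\subseteq\RR$ be a field and $A(z)=A_0+\sum_{l=1}^nz_lA_l$ a pencil of symmetric matrices over $F$. Suppose that $\{z\in\RR^n:A(z)\succeq0\}$ is nonempty and bounded. Then there is a nonnegative biquadratic form $f$ over $F$ with the following property. For each field $K$ with $F\subseteq K\subseteq\RR$, the form $f$ is a weighted sum of squares over $K$ if and only if $A(z)\succeq0$ for some $z\in K^n$. The number of variables of $f$ depends only on $n$ and the size of the pencil.
\end{lemma}

\begin{proof}
Scale the pencil by a positive rational number and choose $R\in\QQ$ so that all solutions satisfy $A(z)\preceq2\,\mathrm{Id}$ and $|z|^2\le R$. Introduce symbols $\mathsf a_i,\mathsf b_j,\mathsf p_l,\mathsf q,\mathsf r_{ij}$, where $i,j$ range over the rows of the pencil. Define a symmetric matrix $X(z)$ indexed by these symbols as follows. On the symbols $(\mathsf a,\mathsf b)$ and $(\mathsf p,\mathsf q)$ it is
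\[
\begin{pmatrix}\mathrm{Id}&\mathrm{Id}-A(z)\\ \mathrm{Id}-A(z)&\mathrm{Id}\end{pmatrix}
\oplus
\begin{pmatrix}\mathrm{Id}&z\\ z^T&R\end{pmatrix},
\]
and it is extended bilinearly by the rule $\mathsf r_{ij}=\sum_l(A_l)_{ij}\mathsf p_l$. Then $X(z)\succeq0$ for every solution $z$, and
\begin{equation}\label{eq:twoterm}
X(z)_{\mathsf a_i\mathsf b_j}+X(z)_{\mathsf r_{ij}\mathsf q}=\delta_{ij}-(A_0)_{ij}.
\end{equation}
Call an entry of $X(z)$ \emph{fixed} if it does not depend on $z$. The diagonal entries are fixed.

A Gram matrix is indexed by the monomials $\tau_\mu\tau'_\nu$, which we regard as the cells $(\mu,\nu)$ of a square array. Along the diagonal of the array, on disjoint sets of indices, place the following labeled blocks. For each symbol $\xi$ place a single cell $(\kappa_\xi,\kappa_\xi)$ with label $\xi$. For each pair $i,j$ place a $2\times2$ block with labels
\[
\begin{pmatrix}\mathsf a_i&\mathsf r_{ij}\\ \mathsf q&\mathsf b_j\end{pmatrix}.
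\]
Any two labels in the same row or column index a fixed entry of $X(z)$. Two kinds of unlabeled cells are declared \emph{null}: the cells $(\kappa_\xi,\kappa_\eta)$ with $\xi\ne\eta$ for which $X(z)_{\xi\eta}$ is fixed, and the cells $(\mu,\kappa_\xi)$ for which $\xi$ occurs in row $\mu$ of a $2\times2$ block. All other unlabeled cells are \emph{free}. A \emph{rectangle} consists of the four cells in two distinct rows and two distinct columns.

Define a symmetric matrix $\Gamma(z)$ as the direct sum of three matrices. On the labeled cells, its entries are those of $X(z)$ at the corresponding labels. On the null cells it is zero. On the free cells, its diagonal entries equal a rational constant $R'$. If two free cells form one diagonal of a rectangle whose other diagonal has labels $\xi,\eta$, their entry is $-X(z)_{\xi\eta}$. The remaining entries are zero. The solution set is bounded, so for large $R'$ we have $\Gamma(z)\succeq0$ for every solution $z$.

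We claim that $f=(\tau\otimes\tau')^T\Gamma(z)(\tau\otimes\tau')$ does not depend on $z$. Up to a factor of two, each coefficient of $f$ is either the entry for two cells (possibly equal) in one row or column, or the sum of the entries for the two diagonals of a rectangle. Entries of the first kind are constant. For a rectangle there are four cases.
\begin{itemize}
\item If neither diagonal consists of two labeled cells, both entries are zero.
\item If a diagonal consists of labeled cells from one block, the sum is \eqref{eq:twoterm}.
\item If a diagonal consists of labeled cells from different blocks and the other two cells are free, the entries cancel.
\item If a diagonal consists of labeled cells from different blocks and one of the other cells is null, then one entry is zero, and the other is fixed by the definition of null cells.
\end{itemize}
This proves the claim. So $f$ is a form over $F$, and each solution $z\in K^n$ gives a psd Gram matrix $\Gamma(z)$ over $K$. Taking $K=\RR$ shows that $f$ is nonnegative.

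Conversely, write a psd Gram matrix of $f$ over $K$ as the matrix of inner products of real vectors, one for each cell. The coefficients of $f$ determine the norms, so the vectors of null cells are zero. Hence in a rectangle with a null cell, the inner product along the opposite diagonal is the same as in $\Gamma(z)$. Let $\mathbf v_\xi$ be the vector of $(\kappa_\xi,\kappa_\xi)$. The null cells of the first kind show that $\mathbf v_\xi\cdot\mathbf v_\eta=X(z)_{\xi\eta}$ whenever this entry is fixed. Those of the second kind show that the vector of any cell labeled $\xi$ has inner product $X(z)_{\xi\xi}$ with $\mathbf v_\xi$. Both vectors have squared norm $X(z)_{\xi\xi}$, so they are equal. The $2\times2$ blocks now give
\[
\mathbf v_{\mathsf a_i}\cdot\mathbf v_{\mathsf b_j}+\mathbf v_{\mathsf r_{ij}}\cdot\mathbf v_{\mathsf q}=\delta_{ij}-(A_0)_{ij}.
\]
All entries among the symbols $\mathsf p_l$ and $\mathsf r_{ij}$ are fixed, so $\mathbf v_{\mathsf r_{ij}}-\sum_l(A_l)_{ij}\mathbf v_{\mathsf p_l}$ has norm zero. Put $z^*_l=\mathbf v_{\mathsf p_l}\cdot\mathbf v_{\mathsf q}\in K$. Then $\mathrm{Id}-A(z^*)$ is the matrix of inner products between the orthonormal families $(\mathbf v_{\mathsf a_i})$ and $(\mathbf v_{\mathsf b_j})$. Its operator norm is at most one, so $A(z^*)\succeq0$.
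\end{proof}

The main result follows by applying the lemma to a pencil with exactly one solution.

\begin{theorem}\label{thm:main}
Let $F\subseteq\RR$ be a field, and let $\alpha\in\RR\setminus F$ be algebraic over $F$. There are a nonnegative biquadratic form $f$ over $F$ and constants $c>0$ and $N_0$ such that, for every $N\ge N_0$ and every field $K$ with $F\subseteq K\subseteq\RR$,
\[
\rankpsd{K}M_N(f)\le N^2\ \text{ if }\alpha\in K,\qquad\rankpsd{K}M_N(f)\ge2^{cN}\ \text{ if }\alpha\notin K.
\]
The matrix $M_N(f)$ has $2^N$ rows and $2^{O(N)}$ columns. For $F=\QQ$, its entries can be taken to be integers of size $O(N^4)$. The implied constants depend on $\alpha$ and $F$.
\end{theorem}

\begin{proof}
Let $p\in F[\zeta]$ be the minimal polynomial of $\alpha$, of degree $n+1$. Choose $h\in\QQ[\zeta]$ that is positive at $\alpha$ and negative at the other real roots of $p$. For $z\in\RR^n$, let $\phi_z$ be the linear functional on $\RR[\zeta]/(p)$ with $\phi_z(1)=1$ and $\phi_z(\zeta^l)=z_l$ for $1\le l\le n$. In the monomial basis, the conditions
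\[
\phi_z(g^2)\ge0\quad\text{and}\quad\phi_z(hg^2)\ge0\qquad\text{for all }g\in\RR[\zeta]/(p)
\]
form a linear matrix inequality over $F$.

The algebra $\RR[\zeta]/(p)$ is a product of copies of $\RR$ and $\CC$. Every complex number is a square, so the first condition makes $\phi_z$ vanish on the complex factors. It also makes $\phi_z$ a convex combination of the evaluations at the real roots. The second condition excludes all real roots except $\alpha$. Thus $z=(\alpha,\alpha^2,\dots,\alpha^n)$ is the unique solution.

Lemma~\ref{lem:encode} gives a form $f$ that is a weighted sum of squares over $K$ exactly when $\alpha\in K$, and Theorem~\ref{thm:dichotomy} gives both bounds. For $F=\QQ$, clear the denominators of $f$ and note that the coordinates of $Yx$ and $Y'x$ are integers of absolute value at most $N$.
\end{proof}

\begin{remark}
The theorem identifies the subfields $F\subseteq\RR$ that can replace $\RR$ in the definition of psd rank. If $F$ is real closed, then $\rankpsd{F}M=\rankpsd{\RR}M$ for all nonnegative matrices over $F$, by the Tarski transfer principle. Otherwise some $\alpha\in\RR\setminus F$ is algebraic over $F$, and there are matrices over $F$ with an exponential gap.

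The case $\alpha=\sqrt2$ is consistent with Hillar's theorem that rational polynomials which are sums of squares over a totally real field are sums of squares over $\QQ$ \cite{Hil09}. Our weights are positive, but their Galois conjugates need not be.
\end{remark}

The constants in Theorem~\ref{thm:dichotomy} depend only on the number of variables. As a result, the gap survives even if the number field may be chosen after seeing the matrix, as long as its degree is less than $2^N$.

\begin{corollary}\label{cor:degree}
There is $c>0$ such that for all large $N$ there is a nonnegative integer matrix, with $2^N$ rows and $2^{O(N)}$ columns, that has real psd rank at most $N^2$ and the following property. The entries of any psd factorization of size less than $2^{cN}$ generate a field of degree at least $2^N$ over $\QQ$.
\end{corollary}

\begin{proof}
For a prime $p$, let $f_p$ be the integer form constructed above for $\alpha=\sqrt p$. All these forms have the same number of variables. Place the matrices $M_N(f_p)$ for the first $N$ primes side by side. The row factors in \eqref{eq:factors} do not depend on $p$, so the real psd rank is at most $N^2$. By Theorem~\ref{thm:dichotomy}, the field generated by a factorization of size less than $2^{cN}$ contains the square roots of all $N$ primes.
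\end{proof}

Proposition~\ref{prop:derivative} also says something over $\RR$. The correlation polytope is known to need large psd lifts \cite{LRS15}. The next bound applies to every polytope between it and the psd cone, however closely that polytope approximates the basic semidefinite relaxation.

\begin{corollary}\label{cor:polytope}
Let $P$ be a polytope of psd matrices $X=(X_{ij})_{i,j=0}^N$ with $X_{00}=1$. If $P$ contains $\binom1x\binom1x^T$ for every $x\in\{0,1\}^N$, then every psd lift of $P$ has size $2^{\Omega(N)}$, with an absolute implied constant.
\end{corollary}

\begin{proof}
For $y\in\{0,\pm1\}^N$, put $\sigma_y(X)=\sum_{i,j\ge1}y_iy_jX_{ij}$ and $\mu_y(X)=\sum_{i\ge1}y_iX_{0i}$. On $P$ we have $\sigma_y\ge\mu_y^2$, so at each vertex either $\sigma_y>0$ or $\sigma_y=\mu_y=0$. There are finitely many vertices, so for some $\epsilon>0$ all the inequalities $\sigma_y-\epsilon\mu_y\ge0$ hold on $P$.

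Suppose $P$ has a psd lift of size $r$. By Proposition~\ref{prop:quotes}(3) and Farkas' lemma, the matrix with entries $(y^Tx)^2-\epsilon\,y^Tx$ has real psd rank at most $r+1$. Take $W$ from Lemma~\ref{lem:space}. In the representation $\sum_ja_jg_j^2$ of column $y$, every $g_j$ vanishes where $y^Tx=0$. Since $Q(\tau)=\tau^2-\epsilon\tau$ has a linear term, Proposition~\ref{prop:derivative} with $k=1$ forces $(r+1)(r+2)\ge\dim W>2^{\lfloor N/C(1)\rfloor}$ for $N\ge C(1)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} has two limitations. First, it concerns the feasible points and certificates of a semidefinite program together. It does not say that the coefficients of the program must be irrational, and the moment relaxation behind \eqref{eq:factors} has rational coefficients. Second, $M_N(f)$ is the slack matrix of an optimization problem, whereas the example of \cite{FGR16} is the vertex-facet slack matrix of a polytope. We do not know whether slack matrices of rational polytopes can have a superpolynomial gap between rational and real psd rank.
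\end{remark}

\end{document}
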